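# Lower Bounds for Learning Simple Deterministic Languages from Compressed Examples

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The known query learning algorithms for simple deterministic grammars need time at least the thickness of the target, which can be exponential in its size. We ask whether this cost disappears when words are exchanged as straight-line programs. We prove two lower bounds, both for finite languages over two letters. First, with membership queries and equivalence queries on context-free grammars, no learner runs in time polynomial in the sizes of the target and the compressed counterexamples, even if it is allowed an extra factor $\tau^c$, where $\tau$ is the thickness and $c<1/4$. This bound is unconditional. Second, if weak pseudorandom functions exist in $\mathrm{NC}^1$, then no polynomial time learner succeeds with membership, equivalence and superset queries on simple deterministic grammars. In contrast, the same three queries suffice to learn Tajima's stack uniform grammars from compressed examples in polynomial time, provided that the parameter vector is given or the alphabet is fixed.

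**key words:** *learning via queries, simple deterministic language, thickness, straight-line program, lower bound*

## 1. Introduction

A small simple deterministic grammar may generate only exponentially long words. De la Higuera [10] used this fact to show that these grammars are not identifiable from polynomial time and data. Positive results therefore carry a length parameter. Ishizaka [12] learns all simple deterministic languages from membership queries and equivalence queries on context-free grammars, in time polynomial in the grammar size and the length of the longest counterexample. Tajima [19] studies the stack uniform subclass, with membership, equivalence and superset queries whose hypotheses stay in the subclass. He argues that the thickness should be a parameter of the polynomial, and he asks whether his results extend to all simple deterministic grammars.

De la Higuera's example shows only that words take a long time to write down. Its single word has a very short straight-line program. For the equivalence problem this kind of obstacle has been overcome: by working with compressed words, equivalence of simple deterministic grammars is decided in time polynomial in their size alone [5], [11]. Compression also helps in learning tree automata, where counterexamples can be given as directed acyclic graphs [14]. One may therefore hope to remove the thickness from the learning results too.

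In this paper we let the learner and the teacher exchange straight-line programs, and we obtain three results.

1. Ishizaka's result does not survive compression. There are targets of thickness $\tau$ and size $(\log\tau)^{O(1)}$ on which his two queries require $\tau^{1/4-o(1)}$ calls, or a hypothesis of that size (Theorem 8).
2. Assume that weak pseudorandom functions exist in $\mathrm{NC}^1$. Then polynomial time learning remains impossible with Tajima's three queries on simple deterministic grammars. It is also impossible when equivalence queries may use any efficiently evaluable hypotheses (Theorem 13).
3. Stack uniform grammars are learnable with these three queries in time polynomial in the sizes of the target and the compressed counterexamples, if the parameter vector is given or the alphabet is fixed (Theorem 17). This proviso cannot simply be dropped unless $\mathrm{P}=\mathrm{NP}$ (Proposition 18).

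The counterexamples in our lower bounds have the form $a^iba^j$ or $a^iba^jba^k$. So the difficulty does not come from decoding a complicated compressed word.

The closest earlier lower bound that we know is by Angluin and Kharitonov [3]. They make membership queries useless by attaching signatures to examples, and they obtain hardness for context-free grammars and nondeterministic automata. We borrow this plan, but their construction cannot apply to simple deterministic grammars, in view of [12]. Our new ingredient is to store an authentication tag in the *position* of a letter. A grammar adds up lengths along a branch of a derivation without spending nonterminals on the sum. Other borrowed ideas are credited where they are used.

## 2. Preliminaries

The size of a context-free grammar (CFG) $G=(N,\Sigma,P,S)$ is $\|G\|=\sum_{A\to\beta\in P}(1+|\beta|)$. We write $L_G(A)$ for the set of words derived from $A$, and $L(G)=L_G(S)$. Target grammars have no useless nonterminals, unless their language is empty. The *thickness* $tck(G)$ is the maximum, over all nonterminals and right-hand sides, of the length of a shortest word derived from them.

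A *simple deterministic grammar* (SDG) has rules $A\to a\beta$ with $a\in\Sigma$ and $\beta\in N^*$, at most one for each pair $(A,a)$. We call this rule the $a$-rule of $A$. The language of an SDG is prefix-free. An SDG is *stack uniform* (an suSDG) if $|\beta|=n_a$ depends only on $a$. The numbers $(n_a)_{a\in\Sigma}$ form its *parameter vector*, with $n_a=1$ for unused letters.

Given a parameter vector, a *tree* is a word $at_1\cdots t_{n_a}$ where $t_1,\ldots,t_{n_a}$ are trees. The nodes of a tree $w$ are its positions. The subtree $w|_v$ at a node $v$ occupies an interval of positions.

A *straight-line program* (SLP) is an acyclic CFG with one rule for each nonterminal. An SLP of size $l$ generates one word, of length $2^{O(l)}$.

**Lemma 1** ([9], Lemma 4 and Theorem 10): From an SLP of size $l$ for $w$, one can compute in polynomial time $|w|$, the number of occurrences of a letter, the position of its $i$-th occurrence, and an SLP of size $O(l)$ for a specified factor. If $w$ is a tree, one can also compute children, subtree sizes and lowest common ancestors. □

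For a target language $L$ we use the following queries.

- *Member*$(w)$ tells whether $w\in L$.
- *Equiv*$(H)$ answers yes if $L(H)=L$, and otherwise returns a word in the symmetric difference.
- *Super*$(H)$ answers yes if $L\subseteq L(H)$, and otherwise returns a word of $L-L(H)$.

**Definition 2:** In learning *from compressed examples*, all words in queries and answers are SLPs. A learner must output a hypothesis for $L(G)$, for every target $G$ and every teacher who answers correctly. It runs in *polynomial time* if, at every moment, its number of steps is bounded by a polynomial in $\|G\|$, $|\Sigma|$ and the size $l$ of the largest SLP received so far.

The teacher's work is not counted. In Sections 4 and 5 we also allow randomized learners with success probability $2/3$.

## 3. Simple Deterministic Languages with Hidden Marks

For a bit string $x$, let $val(x)$ be its binary value, with the most significant bit first.

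**Definition 3:** A *marker* $M$ of length $n\ge1$, width $\omega$ and weight bound $W$ is a complete deterministic automaton for reading $x\in\{0,1\}^n$. Its states lie in layers $0,\ldots,n$, with at most $\omega$ states in each layer. Each transition has an integer weight in $[0,W)$, and each state of the last layer has type 1 or 2. Let $tag(x)$ be the total weight of the run on $x$, and let $type(x)$ be the type of its last state. Put

$$D=nW,\qquad K=2^nD,\qquad pos(x)=D\cdot val(x)+tag(x).$$

The numbers $0,\ldots,K-1$ are called *slots*. Slot $i$ is *marked* if $i=pos(x)$ for some $x$, and then $c_i=type(x)$. Otherwise $c_i=0$. We define

$$L(M)=E_{c_0}E_{c_1}\cdots E_{c_{K-1}},\qquad E_0=\{a\},\quad E_1=\{a,b\},\quad E_2=\{a,ba\}.$$

Since $0\le tag(x)<D$, division of $pos(x)$ by $D$ recovers both $x$ and $tag(x)$.

**Example 4:** Let $n=1$ and $W=2$. Let the input 0 have weight 1 and type 1, and let the input 1 have weight 0 and type 2. Then slots 1 and 2 are marked, and $L(M)=a\{a,b\}\{a,ba\}a$.

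**Lemma 5:** $L(M)$ has an SDG of size polynomial in $n$, $\omega$ and $\log W$. Its thickness is $K$ or $K+1$, and it is $K$ if all types are 1.

**Proof:** We first build an SLP for $Z_{c_0}\cdots Z_{c_{K-1}}$ over three symbols $Z_0,Z_1,Z_2$. Each state $q$ in layer $j$ gets a variable $X_q$ whose word has length

$$\ell_j=(2^{n-j}-1)D+(n-j)(W-1)+1.$$

For $j=n$, let $X_q\to Z_c$, where $c$ is the type of $q$. For $j<n$, let the bits 0 and 1 lead to $q_0$ and $q_1$ with weights $w_0$ and $w_1$. Put $B=2^{n-j-1}D$ and

$$X_q\to Z_0^{w_0}\,X_{q_0}\,Z_0^{B+w_1-w_0-\ell_{j+1}}\,X_{q_1}\,Z_0^{W-1-w_1}.$$

The middle exponent is at least $D-(n-j)(W-1)-1\ge0$. The total length is $B+\ell_{j+1}+W-1=\ell_j$. The two variables begin at offsets $w_0$ and $B+w_1$. Hence the offsets along the run on $x$ add up to $pos(x)$.

The start rule consists of the variable of the initial state followed by $Z_0^{K-\ell_0}$, where $K-\ell_0=n-1$. We write each power of $Z_0$ as a product of $O(\log K)$ variables obtained by repeated doubling.

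In each rule, expand the leftmost variable until the rule begins with some $Z_c$. This takes $O(\log K)$ expansions, each adding $O(\log K)$ symbols. Now make the $Z_c$ nonterminals, with

$$Z_0\to a,\qquad Z_1\to a\mid b,\qquad Z_2\to a\mid bZ_0.$$

Substitute these alternatives for the first symbol of every other rule, and delete unreachable nonterminals. The result is an SDG for $L(M)$ of polynomial size.

Its shortest word is $a^K$, and every nonterminal and every $a$-rule derives a word of length at most $K$. A $b$-rule needs at most one more letter, and only when it comes from $Z_2$. □

## 4. A Lower Bound for Context-Free Hypotheses

We follow Angluin's adversary argument [2], in which each answer excludes at most one candidate. The main task is to find small grammars whose common part has no small CFG.

Fix $m\ge1$, and put $n=2m+1$ and $W=4^m$. Thus $K=(4m+2)16^m$. Write an input as $x=yzs$, where $y,s\in\{0,1\}^m$ and $z\in\{0,1\}$. For $0\le r<2^m$, the marker $M_r$ has all types equal to 1 and uses the following weights.

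- The bit $y_k$ has weight $r2^{m-k}y_k$.
- The bit $z$ has weight $(2^m-1-r)(2^m-1)$, and it is stored in the state.
- The bit $s_k$ has weight $r2^{m-k}$ if $s_k=z$, and weight 0 otherwise.

The width is 2, and

$$tag_r(yzs)=(2^m-1)^2+r\bigl(val(y)-val(s\oplus z^m)\bigr).\tag{1}$$

Let $L_r=L(M_r)$. We call $y0y$ and $y1\bar y$ *core inputs*, where $\bar y$ is the complement of $y$. By (1), their slots do not depend on $r$. We call them *core slots*. Let $L_\cap$ be the set of words of length $K$ in which $b$ occurs only in core slots.

**Lemma 6:** The languages $L_r$ are distinct and contain $L_\cap$. A word outside $L_\cap$ belongs to at most one of them.

**Proof:** The inclusion is clear. If $x$ is not a core input, then $r\mapsto tag_r(x)$ is injective by (1). Since a marked slot determines its input, each non-core slot is marked for at most one $r$. Every $M_r$ marks some non-core slot, and every word of $L_r-L_\cap$ has $b$ in such a slot. □

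**Lemma 7:** If a CFG $H$ has size less than $2^m$, then $L(H)$ and $L_\cap$ disagree on a word $a^iba^jba^k$ of length at most $2K$.

**Proof:** Let $w_y\in L_\cap$ have $b$ exactly in the slots of $y0y$ and $y1\bar y$. No core slot lies between these two. Their distance is

$$(2^{m+1}-1-2\,val(y))D,$$

which is different for different $y$. If some $w_y$ is not in $L(H)$, we are done.

Otherwise fix a derivation tree for each $w_y$, and consider the lowest common ancestor of its two $b$'s. Write the rule at that node as $A\to\alpha\beta$, where the last symbol of $\alpha$ produces the first $b$. There are fewer than $2^m$ rules with a chosen cut. So two strings $y\ne y'$ give the same rule and the same cut.

Write $w_y=uv_1v_2u'$, where $v_1$ and $v_2$ are derived from $\alpha$ and $\beta$. Let $v_1',v_2'$ be the corresponding factors of $w_{y'}$. Each of these four factors contains one $b$. The number of $a$'s between the $b$'s of $w_y$ is the number of trailing $a$'s of $v_1$ plus the number of leading $a$'s of $v_2$. One of these summands differs for $y$ and $y'$. Exchanging $y$ and $y'$ if necessary, we assume that it is smaller for $y'$.

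If it is the first summand, let $w=uv_1'v_2u'$. Otherwise let $w=uv_1v_2'u'$. Then $w\in L(H)$, it has two $b$'s, and $|w|\le2K$. If $|w|\ne K$, then $w\notin L_\cap$. If $|w|=K$, then the exchanged factors have equal length, so one $b$ of $w$ lies strictly between the two $b$'s of $w_y$. Again $w\notin L_\cap$. □

**Theorem 8:** The $2^m$ finite languages $L_r\subseteq\{a,b\}^*$ have SDGs of size $m^{O(1)}$ and thickness $(4m+2)16^m$. There is a correct teacher with the following property. Let $r$ be uniform, and let a learner make at most $q$ queries, each a membership query or an equivalence query on a CFG of size less than $2^m$. Then, with probability at least $1-(q+1)2^{-m}$, all counterexamples are SLPs of size $O(m)$ and the learner does not output a hypothesis for $L_r$. This holds regardless of the learner's running time.

**Proof:** The grammars are given by Lemma 5. Define *default answers* as follows. A membership query is answered according to $L_\cap$. An equivalence query receives the word of Lemma 7, written by repeated doubling as an SLP of size $O(m)$. The teacher gives the default answer when it is correct for $L_r$, and any correct answer otherwise.

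Fix the learner's random bits and run it on default answers. This run does not depend on $r$. By Lemma 6, each answer is incorrect for at most one $r$, and the output is correct for at most one $r$. For every other $r$, the real run equals the default run and fails. □

**Corollary 9:** Let $c<1/4$. SDGs over two letters cannot be learned from compressed examples in time $\mathrm{poly}(\|G\|,l)\cdot tck(G)^c$ with membership queries and equivalence queries on CFGs.

**Proof:** For the targets above and $l=O(m)$, the time bound is some $q=o(2^m)$. Stop the learner after $q$ steps and apply Theorem 8. With probability $1-o(1)$, all counterexamples have size $O(m)$, so the learner has not been interrupted, and it has no correct output. □

## 5. A Lower Bound with Superset Queries

The family of Section 4 does not resist superset queries, because a word of $L_r-L_\cap$ reveals $r$. We now construct targets that remain hard after any polynomial number of random positive examples. A function of $\lambda$ is *negligible* if it is $\lambda^{-\omega(1)}$.

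**Assumption 10** (weak pseudorandom functions in $\mathrm{NC}^1$): A probabilistic polynomial time algorithm produces from $1^\lambda$ a Boolean formula $F$ with $\lambda$ variables, fan-in two and depth $O(\log\lambda)$, such that the following holds. For polynomially many independent uniform inputs $y$, no probabilistic polynomial time algorithm distinguishes the pairs $(y,F(y))$ from pairs with independent uniform labels, except with negligible advantage.

By Naor and Reingold [15], this follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

Barrington's theorem [4] converts $F$ in polynomial time into a width 5 branching program, each of whose instructions reads one fixed variable. Pad its length to a polynomial $R=R(\lambda)$. As in [13], [16], we supply a new copy of the input for each instruction. This gives a layered automaton $\hat F$ of width 5 that reads $R\lambda$ bits, with $\hat F(y^R)=F(y)$. Here $y^R$ consists of $R$ copies of $y$. We call any string of $R\lambda$ bits a *segment*. The automaton $\hat F$ has a value on every segment, whether or not it has the form $y^R$.

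An input $x$ of our marker consists of $\lambda$ blocks followed by a segment $Y_*$. Block $i$ consists of a *selector bit* $\sigma_i$ followed by segments $Y_{i,0},\ldots,Y_{i,2\lambda-1}$. Let $n=\lambda^{O(1)}$ be the total length. Choose independently

- formulas $F_*$ and $F_{i,\sigma,h}$ as in Assumption 10, for $1\le i\le\lambda$, $\sigma\in\{0,1\}$ and $0\le h<2\lambda$;
- a uniform integer $r_0\in[0,4^\lambda)$ and a uniform integer vector $r\in[0,2^\lambda)^n$.

We define

$$mask_i(x)=\sum_h2^h\hat F_{i,\sigma_i,h}(Y_{i,h}),$$

$$tag(x)=r_0+r\cdot x+\sum_{i=1}^{\lambda}mask_i(x),\qquad type(x)=1+\hat F_*(Y_*).$$

These values are computed by a marker $M$ of width 10 and weight bound $2\cdot4^\lambda$. Its state holds the current selector bit and the state of the current branching program. It adds $r_0$ on the first transition, $r_jx_j$ on transition $j$, and $2^h$ at the end of an accepted segment $Y_{i,h}$. By Lemma 5, $L(M)$ has an SDG of size $\lambda^{O(1)}$.

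A *sample* is a triple $(x,tag(x),type(x))$ in which the selector bits are uniform and each segment is $y^R$ for its own independent uniform $y$.

Sums of pseudorandom values, and weak pseudorandom functions, have been used for message authentication before [6], [8]. Here the tag must be a sum of weights along a run of constant width, and it must be unpredictable even on malformed inputs. The guess of a few selector bits in the next proof is a partitioning argument in the style of [7].

**Lemma 11:** Under Assumption 10, let $T$ be polynomial in $\lambda$. A probabilistic polynomial time algorithm that receives $T$ samples, with inputs $x^1,\ldots,x^T$, has negligible probability of finding a pair $(x',v)$ with $x'\in\{0,1\}^n-\{x^1,\ldots,x^T\}$ and $v=tag(x')$.

**Proof:** Let $\epsilon$ be the success probability. Let $\sigma^t$ and $\sigma'$ be the strings of selector bits of $x^t$ and $x'$.

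*Guessing selector bits.* Put $\kappa=\lceil4\log_2(2T)\rceil$. Independently of the experiment, choose a uniform $s\in\{1,\ldots,T\}$, a uniform $\gamma\in\{0,1\}^\lambda$, and a set $I$ formed by $\kappa$ independent uniform draws from $\{1,\ldots,\lambda\}$. Let $\mathcal E$ be the event that

1. $\sigma'$ agrees with $\gamma$ on $I$;
2. each $\sigma^t$ with $t\ne s$ differs from $\gamma$ somewhere on $I$;
3. the algorithm succeeds.

By Hoeffding's inequality, the $\sigma^t$ have pairwise Hamming distance at least $\lambda/3$, except with probability $T^2e^{-\lambda/18}$. Fix a successful run with this property.

With probability at least $1/T$, the string $\sigma^s$ is nearest to $\sigma'$ among the $\sigma^t$. Then all the others have distance at least $\lambda/6$ from $\sigma'$. Since $T(5/6)^\kappa\le1/2$, with probability at least $1/2$ each of them differs from $\sigma'$ on $I$. Finally, $\gamma$ agrees with $\sigma'$ on $I$ with probability at least $2^{-\kappa}\ge1/(32T^4)$. Thus

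$$\Pr[\mathcal E]\ge\frac{\epsilon-T^2e^{-\lambda/18}}{64T^5}.\tag{2}$$

*Replacing masks.* In the sample tags, replace every value of a formula $F_{i,1-\gamma_i,h}$ with $i\in I$ by a fresh random bit. When condition 1 holds, $tag(x')$ does not involve these formulas. Hence the experiment and the test for $\mathcal E$ can be run in polynomial time from random labelled examples of them, with all other secrets generated directly. Replacing the formulas one at a time, Assumption 10 shows that $\Pr[\mathcal E]$ changes negligibly.

*Bounding the modified experiment.* Condition on $s,I,\gamma$ and the inputs $x^t$. We may assume that condition 2 holds. Then each sample $t\ne s$ has a mask $\rho_t$ that is a fresh uniform integer in $[0,4^\lambda)$. Fix all remaining randomness except $r_0$, $r$ and these $\rho_t$. Put

$$\xi_s=r_0+r\cdot x^s,\qquad \xi_t=\rho_t+r\cdot(x^t-x^s)\quad(t\ne s).$$

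Up to fixed constants, the tag of sample $s$ is $\xi_s$, and the tag of sample $t\ne s$ is $\xi_s+\xi_t$. So $(x',v)$ is a function of $\xi=(\xi_1,\ldots,\xi_T)$. The event $\mathcal E$ requires $x'\ne x^s$ and

$$r\cdot(x'-x^s)=v-\xi_s-\sum_i mask_i(x'),\tag{3}$$

whose right side is a function of $\xi$.

For each fixed $r$, the $\xi_t$ are independent, and each is uniform on $[0,4^\lambda)$ shifted by at most $n2^\lambda$. Thus $(r,\xi)$ is within statistical distance $Tn2^{-\lambda}$ of a pair in which $\xi$ is uniform and independent of $r$. For such a pair, (3) with $x'\ne x^s$ has probability at most $2^{-\lambda}$, because it determines one coordinate of $r$ from the others.

So $\mathcal E$ has probability at most $(Tn+1)2^{-\lambda}$ in the modified experiment. By (2), $\epsilon$ is negligible. □

We call a class of hypotheses *evaluable* if $a^iba^j\in L(H)$ can be decided in polynomial time from $H$ and the binary numbers $i,j$.

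**Lemma 12:** SDGs are evaluable.

**Proof:** Let $e(A)$ be the unique number with $a^{e(A)}\in L_H(A)$, or $\infty$ if there is none. Extend $e$ additively to strings of nonterminals. These values can be computed bottom-up from the $a$-rules, and the finite ones have polynomially many bits.

Reject if $e(S)\le i$. Otherwise follow the leftmost derivation with a triple $(A,i,f)$, starting from $(S,i,0)$. Here $A$ is the leftmost nonterminal, $i<e(A)$ is the number of $a$'s still to be read before $b$, and $f$ is the $e$-value of the other nonterminals.

While $i>0$, take the rule $A\to aB_1\cdots B_k$, and reject if there is none. For the least $h$ with $e(B_1\cdots B_h)\ge i$, move to

$$\bigl(B_h,\ i-1-e(B_1\cdots B_{h-1}),\ f+e(B_{h+1}\cdots B_k)\bigr).$$

When $i=0$, accept exactly if there is a rule $A\to b\beta$ with $e(\beta)+f=j$.

Once $e(A)$ is finite it strictly decreases, so at most $|N|$ moves remain. A move with $e(B_h)=\infty$ selects the first symbol of infinite value, so the move and its changes to $i$ and $f$ depend only on $A$. If a nonterminal repeats, the same cycle therefore repeats as long as $i$ permits. We skip all complete cycles by one division. In total $O(|N|)$ moves are executed. □

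**Theorem 13:** Under Assumption 10, SDGs that generate finite languages over two letters are not polynomial time learnable from compressed examples with membership, equivalence and superset queries on SDGs. The same holds for every evaluable class of hypotheses, provided that superset queries are asked only on prefix-free languages.

**Proof:** By Lemma 12 it suffices to prove the second statement. Suppose that a learner exists, and let the target be $L=L(M)$. For a sample with $i=pos(x)$, consider the words

$$a^iba^{K-i-1}\quad\text{and}\quad a^iba^{K-i}.$$

The first is in $L$ if the type is 1, and the second if the type is 2. We call that one the *true word*. The other, the *false word*, is not in $L$, since $L$ is prefix-free. Both have SLPs of size $O(\log K)$. As long as it receives only such counterexamples, the learner takes at most $p=\lambda^{O(1)}$ steps.

We simulate at most $p$ steps, using only $T=(p+1)\lambda$ samples.

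*Hypotheses.* For each equivalence query, each superset query and the final output, use $\lambda$ new samples. The hypothesis $H$ *passes* if, for each of them, $L(H)$ contains the true word and not the false word. If $H$ passes, we stop. Otherwise take the first sample on which it fails. Return the true word if it is not in $L(H)$, and the false word otherwise.

This is a correct answer to an equivalence query. A prefix-free $L(H)$ cannot contain both words, so for such $H$ the true word is returned. Hence superset queries are also answered correctly.

*Membership queries.* Answer as if only the slots of the samples used so far were marked. To do so, visit the $b$'s from left to right by Lemma 1. The slot of a $b$ is its position, counted from 0, minus the number of earlier $b$'s of type 2. If this slot does not belong to a used sample, *record* it and answer no. If it has type 2, check that the next letter is $a$. At the end, check the length. At most $T+1$ occurrences of $b$ are visited.

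Such an answer is wrong only if the recorded slot is marked in $M$. Division by $D$ then gives a pair $(x',tag(x'))$, where $x'$ is not the input of a used sample. The inputs of unused samples are independent of the simulation so far, so $x'$ equals one of them with probability at most $T2^{-\lambda}$. Consider the algorithm that outputs the pair obtained at the $j$-th query, for a uniform $j\le p$. Lemma 11 applied to it shows that the probability of any wrong answer is negligible.

*No hypothesis passes.* The simulation uses $F_*$ only through the types of the samples. Replace them by independent random types. By Assumption 10 and evaluability, this changes the probability that some hypothesis passes only negligibly. Given $H$ and a slot, at most one of the two types satisfies the test. So that probability is now at most $(p+1)2^{-\lambda}$.

Finally, consider the teacher who follows the simulation, except that he answers membership queries truthfully and gives any correct answer when a hypothesis passes. This teacher is correct. Except with negligible probability, the run with him equals the simulated run, and the learner has no correct output. This contradicts the success probability $2/3$. □

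## 6. Learning Stack Uniform Grammars from Compressed Examples

We now show that the lower bounds stop at the stack uniform class. Our algorithm uses an observation table, as in [1], [19]. The difficulty is that a small SLP can describe a tree of exponential depth with exponentially many distinct subtrees, so the learner cannot inspect every node of a counterexample.

Let $G=(N,\Sigma,P,S)$ be the target suSDG and $L=L(G)$. For now, the parameter vector is given. After one equivalence query on the empty language, we may assume $L\ne\emptyset$.

The *address* of a node is the sequence of pairs $(a,j)$ that records the label and the chosen child at each of its proper ancestors. An suSDG $H$ acts as a partial finite automaton on addresses: $H(\varepsilon)$ is the start symbol, and $H(\pi(a,j))$ is the $j$-th nonterminal in the $a$-rule of $H(\pi)$. A tree is in $L(H)$ exactly if, for each node with address $\pi$ and label $a$, the nonterminal $H(\pi)$ exists and has an $a$-rule. Since $G$ has no useless nonterminals, some word of $L$ has such a node exactly if $G(\pi)$ has an $a$-rule.

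Take a complete deterministic automaton on addresses, with transition function $\delta$, and a set of forbidden pairs of a state and a letter. The rules

$$q\to a\,\delta(q,(a,1))\cdots\delta(q,(a,n_a))\qquad((q,a)\text{ not forbidden})$$

form an suSDG for the trees in which no node gives a forbidden pair. So one superset query tells whether some word of $L$ has a forbidden node, and supplies such a word. We call this query a *probe*.

In particular, a probe for one explicit pair $(\pi,a)$ tells whether $G(\pi)$ has an $a$-rule. If it does, we follow $\pi$ in the returned word and cut out the subtree at $\pi$, or at any $\pi(a,j)$, by Lemma 1. Write $L_\pi=L_G(G(\pi))$. A tree $t$ is in $L_\pi$ exactly if inserting $t$ at the cut for $\pi$ gives a word of $L$. Thus membership of compressed trees in $L_\pi$ and $L_{\pi(a,j)}$ can be tested.

The learner keeps a set $U$ of addresses and a set $Q$ of compressed trees. The *row* of $\pi$ is $Q\cap L_\pi$. To *close* $U$, it considers each $u(a,j)$ such that $u\in U$ and $G(u)$ has an $a$-rule. It adds such addresses one at a time while one of them has a row not yet represented in $U$. The rows in $U$ are distinct, so $|U|\le|N|$.

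The hypothesis $H$ has nonterminals $U$ and start symbol $\varepsilon$. Whenever $G(u)$ has an $a$-rule, $H$ has the rule $u\to au_1\cdots u_{n_a}$, where $u_j\in U$ has the row of $u(a,j)$. A *splitter* is a tree that belongs to exactly one of $L_{u(a,j)}$ and $L_{u_j}$, for some such rule and some $j$. Adding a splitter to $Q$ forces $U$ to grow. The algorithm is shown in Fig. 1.

```
U := {ε};  Q := ∅
repeat
    close U and construct H
    if Super(H) = no then find a splitter by Lemma 14
    else if Equiv(H) = no then find a splitter by Lemma 16
    else output H and stop
    add the splitter to Q
```
**Fig. 1** Learning an suSDG when the parameter vector is given.

**Lemma 14:** If $L\not\subseteq L(H)$, a splitter with an SLP of size $O(l)$ can be found in polynomial time.

**Proof:** There is a pair $(\pi,a)$ such that $G(\pi)$ has an $a$-rule, while $H(\pi)$ exists and has none. Along a shortest such $\pi$, no pair of states of $G$ and $H$ repeats, so $|\pi|<|N||U|$.

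One probe tests whether such an address exists with a given length $k$ and a given prefix. Its automaton is the product of $H$, completed by a sink, with an automaton of $k+2$ states. Trying $k=0,1,\ldots$ and then extending the prefix, we find $(\pi,a)$ with polynomially many probes. A last probe gives $w\in L$ with this node.

Let $v_0,\ldots,v_k$ be the nodes along $\pi=\pi_1\cdots\pi_k$, and put $h_i=H(\pi_1\cdots\pi_i)$. Then $w|_{v_0}\in L_{h_0}$. Also $w|_{v_k}\notin L_{h_k}$, because $G(h_k)$ has no $a$-rule. By membership queries, find $i$ with $w|_{v_i}\in L_{h_i}$ and $w|_{v_{i+1}}\notin L_{h_{i+1}}$. The first relation gives $w|_{v_{i+1}}\in L_{h_i\pi_{i+1}}$. Hence $w|_{v_{i+1}}$ is a splitter. □

**Lemma 15:** Given an SLP for $w\in L(H)$ and a node $v$, the nonterminal that $H$ assigns to $v$ can be computed in polynomial time.

**Proof:** View a leftmost derivation as a stack computation. A successful reading of a nonempty word $y$ replaces the top $c(y)$ symbols by $g(y)$ new symbols. We claim that the $k$-th new symbol from the top is a partial function $f_{y,k}$ of the lowest symbol removed.

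For a letter $a$, we have $c=1$ and $g=n_a$, and the rules give $f_{a,k}$. For $y=y_1y_2$, write $c_i,g_i$ for the values of $y_i$. If $c_2>g_1$, then $c=c_1+c_2-g_1$, $g=g_2$ and $f_{y,k}=f_{y_2,k}$. Otherwise $c=c_1$, $g=g_1-c_2+g_2$ and

$$f_{y,k}=\begin{cases}f_{y_2,k}\circ f_{y_1,c_2}&(k\le g_2),\\ f_{y_1,\,k-g_2+c_2}&(k>g_2).\end{cases}$$

This proves the claim.

The root is assigned the start symbol. For another node $v$, take an SLP in Chomsky normal form for the prefix $y$ before $v$. Process its rules bottom-up, storing $c$, $g$ and, in the second case above, the table of $f_{y_1,c_2}$. With the earlier tables stored, each evaluation follows one branch of the SLP. The answer is $f_{y,1}$ applied to the start symbol. □

**Lemma 16:** From an SLP for $w\in L(H)-L$, a splitter with an SLP of size $O(l)$ can be found in polynomial time.

**Proof:** Call a node $v$ *good* if $w|_v\in L_u$, where $H$ assigns $u$ to $v$. Otherwise call it *bad*. By Lemma 15, this can be tested in polynomial time. The root is bad.

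Suppose that a bad node, with nonterminal $u$ and label $a$, has only good children. Since $G(u)$ has an $a$-rule, for some $j$ the subtree at child $j$ is not in $L_{u(a,j)}$. It is in $L_{u_j}$, so it is a splitter.

We find such a node by Shapiro's divide-and-query method [18]. Keep a bad node $v$, initially the root, and a list of good nodes. Let $J$ be the subtree of $v$ with the subtrees of the listed nodes removed. Let $d$ be the lowest node of $J$ whose subtree contains more than half of $J$.

- If $d$ is good, add it to the list.
- If $d$ is bad and has a bad child, replace $v$ by that child. The child is in $J$, since it is not listed.
- Otherwise $d$ is the required node.

In the first two cases $|J|$ is at least halved, and $J$ still contains $v$. So there are $O(\log|w|+1)=O(l)$ rounds.

It remains to find $d$. The set $J$ is a union of $O(l)$ intervals, so we can compute its median position $\mu$ and count its nodes in any subtree. A subtree containing more than half of $J$ contains $\mu$. As $i$ increases from $v$ to $\mu$, the lowest common ancestor of $i$ and $\mu$ descends through all nodes on the path from $v$ to $\mu$. Binary search with Lemma 1 therefore finds $d$. □

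**Theorem 17:** If the parameter vector is given, or if the alphabet is fixed, then suSDGs are deterministically learnable in polynomial time from compressed examples, with membership, equivalence and superset queries on suSDGs.

**Proof:** With a given vector, the algorithm of Fig. 1 has at most $|N|$ rounds. Each round takes polynomial time by Lemmas 14 and 16. Every stored tree or context is cut directly from a word supplied by the teacher, so SLP sizes do not accumulate. The output has been confirmed by an equivalence query.

For a fixed alphabet, proceed in stages $s=1,2,\ldots$. In stage $s$, run the algorithm for $s$ steps with each vector in $\{0,\ldots,s\}^{\Sigma}$, abandoning a run if an operation is undefined. Stop when an equivalence query succeeds. The entries of the true vector are at most $\|G\|+1$. So a stage succeeds once $s$ exceeds this number and the time bound for the true vector. The total time up to stage $s$ is $s^{O(|\Sigma|)}$. □

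With a given vector, all queried grammars have size polynomial in $\|G\|$ and $|\Sigma|$, independently of $l$. Whenever a counterexample exists, one with an SLP of polynomial size exists: take a short address as in Lemma 14 and attach shortest words along it. So if the teacher returns smallest SLPs, the running time is polynomial in $\|G\|$ and $|\Sigma|$ alone.

The last observation explains the proviso in Theorem 17. Related negative results for very simple grammars appear in [20].

**Proposition 18:** If the alphabet is part of the input and the vector is not given, then a deterministic polynomial time learner for suSDGs, with the three queries and suSDG hypotheses, implies $\mathrm{P}=\mathrm{NP}$. This holds even without compression.

**Proof:** Take an instance of positive one-in-three satisfiability, which is NP-complete [17]. Use a letter $\#$, letters $x,x'$ for each variable, and a letter $C$ for each clause $\{x,y,z\}$. Let $X$ consist of the words $xx'\#\#$, $C\#$ and $Cxyz\#\#$.

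Suppose that an suSDG generates all of $X$. Then $n_\#=0$, $n_x\ge1$ and $n_C=1$. The values $n_a-1$ over the letters of a tree sum to $-1$, so $(n_x-1)+(n_y-1)+(n_z-1)=1$ for each clause. Hence the variables with $n_x=2$ form a solution.

Conversely, given a solution, put $n_x=2$ for true variables, $n_x=1$ for false ones, and $n_{x'}=3-n_x$. All words of $X$ are then trees. Give each node its own nonterminal, but identify all roots, and identify the two nodes directly below each $C$. This is an suSDG of linear size for $X$.

Run the learner up to its time bound, answering membership queries from $X$. Return a missing word of $X$ for each hypothesis, until a queried or output grammar generates all of $X$. This happens exactly when the instance has a solution. □

In particular, Theorem 19 of [19] should be read with a fixed alphabet unless $\mathrm{P}=\mathrm{NP}$. The linear system in its proof has to be solved in nonnegative integers.

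## 7. Conclusions

For stack uniform grammars over a fixed alphabet, or with a known parameter vector, compression removes the thickness from learning with membership, equivalence and superset queries. Under Assumption 10, this improvement does not extend to all simple deterministic grammars, even for finite languages over two letters. With membership queries and equivalence queries on CFGs, a power of the thickness is necessary without any assumption.

Three questions remain. We do not know the best exponent in Corollary 9, whether Theorem 13 holds unconditionally for SDG hypotheses, or whether Theorem 17 holds without superset queries.
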